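# A short proof of the rates of testing for tests based on tapering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spitzner (2008) characterizes the rates of testing of a tapered quadratic form over Sobolev ellipsoids, and concludes that the weights $j^{-1/2}$ are adaptively optimal among such forms. A short, self-contained proof is given here. Sufficiency follows from Chebyshev's inequality, necessity from an alternative with one non-zero coordinate, and adaptive optimality from Fatou's lemma. The last argument shows in addition that a tapered test can beat the adaptive rate only on a null set of smoothness parameters. Sufficiency is proved in its full published generality. The published converse, and a clause on perturbed data, are false as printed. Counterexamples are given, and both statements are proved in corrected form.

## Contents

1. Introduction
2. The testing problem and its asymptotic framework
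3. Rates of testing for tapered quadratic forms
4. Comparisons with the published statement
5. Concluding discussion

## 1. Introduction

This article concerns the power of tapered quadratic forms as tests of a functional linear hypothesis. Fourier decomposition reduces such a hypothesis to $\mathrm H_0:\boldsymbol\theta=0$ in the model

$$\boldsymbol Y_{n,j}=\boldsymbol\theta_j+n^{-1/2}\boldsymbol e_{n,j},\qquad j=1,\dots,p_n. \tag{1.1}$$

The vectors have a fixed dimension $\nu$, with entries $Y_{n,jk}$, $\theta_{jk}$ and $e_{n,jk}$. The law of the errors does not depend on $\boldsymbol\theta=(\boldsymbol\theta_1,\boldsymbol\theta_2,\dots)$. Given weights $0<w_{n,j}\le1$, a test based on tapering rejects for large values of

$$Q_n=n\sum_{j=1}^{p_n}w_{n,j}\|\boldsymbol Y_{n,j}\|^2. \tag{1.2}$$

The statistic with $w_{n,j}=j^{-1/2}$ is written $Q_n^{OPT}$.

For alternatives of smoothness $s$, put $\tilde s=4s+1$. The best rate available to any test is $n^{-2s/\tilde s}$ when $s$ is known (Ingster, 1993), and $(n^2/\log\log n)^{-s/\tilde s}$ when it is not (Spokoiny, 1996). Theorem 3.1 of Spitzner (2008), called the *published theorem* below, states necessary and sufficient conditions for (1.2) to attain a given rate. Its main consequence is that the best adaptive rate under tapering is $(n^2/\log n)^{-s/\tilde s}$, attained by $Q_n^{OPT}$. For the theorem and the lower bound, that article refers to a technical report (Spitzner, 2008A). I have not been able to consult the report, so no line-by-line comparison with it is offered.

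The simplification made here is to normalize the weights to have unit sum of squares and to set them to zero beyond $p_n$. The two published conditions are then replaced by one, and each direction of the proof reduces to a short estimate. No extremal problem is solved and no limit law for $Q_n$ is needed. The adaptive lower bound follows by integrating the squared weights on a logarithmic scale.

Several ingredients are standard. Bounding the energy in the tail of an ellipsoid is the usual route to upper bounds for chi-square tests; see Ingster (1993), Baraud (2002) and, for weak noise assumptions, Marteau and Sapatinas (2016). Spitzner (2008, sec. 4.3) identifies one-coordinate alternatives as least favorable, citing Fan, Zhang, and Zhang (2001) and the technical report. Related necessary and sufficient conditions are given by Ermakov (2018), who uses a normal approximation for regular decreasing weights in Gaussian noise, and by Autin *et al.* (2018) for Gaussian cut-off tests. Lemma 3.2 is a qualitative case of the Kolmogorov–Rogozin inequality, proved by the method of Esseen (1966). The use of Fatou's lemma is modeled on the theory of superefficiency (Le Cam, 1953; Bahadur, 1964). I know of no earlier use of it for tapering.

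### *1.1. Organization*

Section 2 gives the assumptions and recalls the published theorem. Section 3 contains the results and their proofs. Section 4 shows why the published statement has to be corrected; nothing in Section 3 depends on it. Section 5 summarizes the scope of the results.

## 2. The testing problem and its asymptotic framework

Fix $s>1/2$, $M>0$ and $0<\alpha<1$. Define

$$\mathcal B_{s,M}=\Big\{\boldsymbol\theta:\sum_{j\ge1}j^{2s}\|\boldsymbol\theta_j\|^2\le M^2\Big\},\qquad 
\mathrm H_1(\delta)=\Big\{\boldsymbol\theta\in\mathcal B_{s,M}:\sum_{j\ge1}\|\boldsymbol\theta_j\|^2\ge\delta^2\Big\}.$$

The test rejects when $Q_n>z_n$, where $P_0[Q_n>z_n]\le\alpha\le P_0[Q_n\ge z_n]$. This covers the test of exact size $\alpha$. The test *attains the rate* $\delta_n\to0$ if

$$\inf_{\boldsymbol\theta\in \mathrm H_1(\delta_n/\delta_n^*)}P_{\boldsymbol\theta}[Q_n>z_n]\to1\quad\text{for every positive }\delta_n^*\to0, \tag{2.1}$$

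an infimum over the empty set being one. Throughout,

$$S_n=\sum_{j\le p_n}w_{n,j}^2,\qquad q_n=(M/\delta_n)^{1/s}.$$

**Assumption (A).** The $e_{n,jk}$ have mean zero, variance one and fourth moments at most $\kappa<\infty$. For $\boldsymbol\theta\in\mathcal B_{s,M}$,

$$V_{\boldsymbol\theta}[Q_n]-n^2\sum_{j\le p_n}w_{n,j}^2V_{\boldsymbol\theta}\big[\|\boldsymbol Y_{n,j}\|^2\big]=O(S_n). \tag{2.2}$$

The bound (2.2) will be used uniformly over $\mathcal B_{s,M}$, which is no stronger than assuming it at each point. Indeed, its left side divided by $S_n$ is a continuous polynomial of degree at most two on the Hilbert space in which $\mathcal B_{s,M}$ is a ball. Evaluation at $0$ and $\pm\boldsymbol\theta$ separates the homogeneous parts. The uniform boundedness principle then applies to the linear part and, after polarization, to the quadratic part.

For real $x\ge1$ let

$$F_n(x)=n^2x^{-4s}\min_{j\le x}w_{n,j}^2/S_n,$$

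which is $n^2U_n(p_n,x)x^{-\tilde s}$ in Spitzner's notation. The published theorem asserts that (2.1) is equivalent to the pair of conditions

$$\text{(P1)}\quad\limsup_nF_n(p_n)<\infty,\qquad\qquad\text{(P2)}\quad\liminf_nF_n(q_n)>0.$$

Besides (A), it assumes that $p_n\to\infty$, that the errors are independent across $k$, and that $P[e_{n,jk}\le-t]>0$ for all $t$. Sufficiency needs none of these further assumptions. For necessity they are not enough (Section 4.2), and the following will be used instead.

**Assumption (B).** $P_0\big[\,|Q_n-z_n|\le\varepsilon_n\sqrt{S_n}\,\big]\to0$ whenever $\varepsilon_n\to0$.

Section 3.3 verifies (B), for arbitrary weights, when the errors are jointly Gaussian with any correlations. It also does so when the $\|\boldsymbol e_{n,j}\|^2$ are independent with a fixed continuous law, and somewhat more generally.

## 3. Rates of testing for tapered quadratic forms

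### *3.1. The characterization*

Set $a_{n,j}=w_{n,j}/\sqrt{S_n}$ for $j\le p_n$ and $a_{n,j}=0$ for $j>p_n$, so that $\sum_ja_{n,j}^2=1$. For $x\ge1$ define

$$m_n(x)=\min_{j\le x}a_{n,j},\qquad G_n(x)=nx^{-2s}m_n(x).$$

Then $G_n^2\le F_n$, with equality on $[1,p_n]$. Both $x^{2s}G_n(x)$ and $x^{4s}F_n(x)$ are non-increasing in $x$. The condition that replaces (P1) and (P2) is

$$\text{(C)}\qquad\liminf_nG_n(cq_n)>0\quad\text{for some }c>0.$$

**Theorem 3.1.** *Assume (A).*

(a) *Condition (C) implies (2.1).*

(b) *Under (B), (2.1) implies (C).*

(c) *Conditions (P1) and (P2) together imply (C), and hence (2.1). Conversely, suppose that $F_n(cq_n)=O(F_n(q_n))$ for each $0<c<1$, as holds for $w_{n,j}=j^{-\gamma}$ with $\gamma\ge0$. Then (C) implies (P2). If also $F_n(q_n)$ is bounded, then (C) implies (P1).*

*Proof.* Let $T_n=(Q_n-E_0Q_n)/\sqrt{S_n}$, and let $t_n$ be the corresponding critical value. The mean of $T_n$ is

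$$\Lambda=n\sum_ja_{n,j}\|\boldsymbol\theta_j\|^2 .$$

(a) Up to an additive constant, $n\|\boldsymbol Y_{n,j}\|^2$ equals $\|\boldsymbol e_{n,j}\|^2+2\sqrt n\,\boldsymbol\theta_j^T\boldsymbol e_{n,j}$. Its variance is therefore at most $2\nu^2\kappa+8\nu n\|\boldsymbol\theta_j\|^2$. Since $\sum_ja_{n,j}^2=1$ and $a_{n,j}^2\le a_{n,j}$, (2.2) gives a constant $K$ such that

$$V_{\boldsymbol\theta}[T_n]\le K(1+\Lambda)\quad\text{on }\mathcal B_{s,M}. \tag{3.1}$$

Chebyshev's inequality under the null gives $t_n\le t:=\sqrt{K/\alpha}$. When $\Lambda>t$, it also gives

$$P_{\boldsymbol\theta}[T_n\le t_n]\le K(1+\Lambda)/(\Lambda-t)^2. \tag{3.2}$$

Take $x=cq_n$ and $\boldsymbol\theta\in\mathrm H_1(\delta_n/\delta_n^*)$. As $\sum_{j>x}\|\boldsymbol\theta_j\|^2\le M^2x^{-2s}$,

$$\Lambda\ge n\,m_n(x)\big\{(\delta_n/\delta_n^*)^2-M^2x^{-2s}\big\}=M^2G_n(cq_n)\big\{(c^s/\delta_n^*)^2-1\big\}\to\infty .$$

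Thus (3.2) tends to zero uniformly over $\mathrm H_1(\delta_n/\delta_n^*)$.

(b) Suppose (C) fails. Choose $n_1<n_2<\cdots$ such that $x_r=q_{n_r}/r\ge1$ and $G_{n_r}(x_r)\le1/r$. Put $\delta_n^*=r^{-s}$ for $n_r\le n<n_{r+1}$. At $n=n_r$, pick $j\le x_r$ with $a_{n,j}=m_n(x_r)$, and let $\boldsymbol\theta$ have the single non-zero entry

$$\theta_{j1}=Mx_r^{-s}=\delta_n/\delta_n^*.$$

Then $\boldsymbol\theta\in\mathrm H_1(\delta_n/\delta_n^*)$ and $\Lambda=M^2G_n(x_r)\to0$. This signal adds $\Lambda+2\sqrt{a_{n,j}\Lambda}\,e_{n,j1}$ to the null value of $T_n$, or nothing if $j>p_n$. The increment tends to zero in probability. Hence, for some $\varepsilon_n\to0$, the power along $(n_r)$ is at most $P_0[T_n>t_n-\varepsilon_n]+o(1)$. By (B) this is at most $\alpha+o(1)$, so (2.1) fails.

(c) Assume (P1) and (P2). Whenever $q_n>p_n$, monotonicity gives $(q_n/p_n)^{4s}\le F_n(p_n)/F_n(q_n)=O(1)$. So there is $c\le1$ with $cq_n\le p_n$ for large $n$, and then $G_n(cq_n)^2=F_n(cq_n)\ge F_n(q_n)$. This proves (C).

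Conversely, (C) forces $cq_n<p_n+1$ for large $n$. After decreasing $c$, one may assume $c<1$ and $cq_n\le p_n$. Both assertions now follow from $F_n(p_n)\le F_n(cq_n)=G_n(cq_n)^2=O(F_n(q_n))$. □

Independent Gaussian errors satisfy (A) and (B). Therefore, with no added assumption, (C) is necessary and sufficient for (2.1) to hold under *every* error law satisfying (A).

The same proof allows for estimated variances.

**Corollary 3.1.1.** *Replace each $Y_{n,jk}$ in $Q_n$ by $R_{n,jk}^{1/2}Y_{n,jk}$. Suppose the array of multipliers $R_{n,jk}\ge0$ is independent of the errors, has a law free of $\boldsymbol\theta$, and satisfies $v_n=\max_{j,k}E(R_{n,jk}-1)^2\to0$. Then Theorem 3.1 holds for the modified statistic, with (2.2) and (B) imposed on the modified data.*

*Proof.* The mean of $T_n$ becomes $(1+o(1))\Lambda$, uniformly in $\boldsymbol\theta$. For $X=nY_{n,jk}^2$ and $R=R_{n,jk}$,

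$$V[RX]=E[R^2]\,V[X]+V[R]\,(EX)^2. \tag{3.3}$$

Here $EX=1+n\theta_{jk}^2$, and $\sum_{j,k}a_{n,j}^2(1+n\theta_{jk}^2)^2\le2\nu+2\Lambda^2$. The variance of a sum over $k$ is at most $\nu$ times the sum of the variances. So (3.1) holds with right side $K(1+\Lambda+v_n\Lambda^2)$, and the Chebyshev bound in (a) still tends to zero. In (b), the increment is multiplied by $R_{n,j1}=O_p(1)$. Part (c) is unchanged. □

### *3.2. Boundary rates and adaptive optimality*

Write $N_n=n^2/\log n$ and $\hat\delta_n^Q(s)=N_n^{-s/\tilde s}$.

**Corollary 3.1.2.** *Assume (A) for the values of $s$ considered.*

(i) *Suppose (P1) holds and $F_n(\hat q_n)\asymp1$, where $\hat q_n=(M/\hat\delta_n)^{1/s}$ and $\hat\delta_n\to0$. Then (2.1) holds if $\hat\delta_n=O(\delta_n)$. Under (B), it fails if $\delta_n=o(\hat\delta_n)$.*

(ii) *If $N_n^{1/3}=O(p_n)$ and $\log p_n=O(\log n)$, then $Q_n^{OPT}$ attains $\hat\delta_n^Q(s)$ for every $s>1/2$.*

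(iii) *For any tapered test satisfying (B), the set of $s$ at which it attains a rate $o(\hat\delta_n^Q(s))$ has Lebesgue measure zero. In particular, it cannot do so throughout an interval $s_*<s<s^*$.*

*Proof.* (i) By Theorem 3.1(c), (C) holds for $\hat q_n$. By monotonicity it holds for every $q_n=O(\hat q_n)$. If instead $\hat q_n=o(q_n)$, then for each $c>0$ and large $n$,

$$G_n(cq_n)^2\le\{\hat q_n/(cq_n)\}^{4s}F_n(\hat q_n)\to0,$$

so (C) fails. Apply Theorem 3.1(a) and (b).

(ii) Let $x_n=N_n^{1/\tilde s}$. For any weights,

$$G_n(x_n)^2=(\log n)\,x_n\,m_n(x_n)^2. \tag{3.4}$$

Since $\tilde s>3$, eventually $x_n\le p_n$. For $Q_n^{OPT}$ this gives $x_nm_n(x_n)^2\ge1/S_n\ge1/(1+\log p_n)$, so (3.4) is bounded away from zero. This is (C) for $\delta_n=\hat\delta_n^Q(s)$, with $c=M^{-1/s}$.

(iii) Define $g_n(u)=(\log N_n)\,N_n^u\,m_n(N_n^u)^2$ for $u>0$. The substitution $x=N_n^u$ gives

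$$\int_0^\infty g_n(u)\,du=\int_1^\infty m_n(x)^2\,dx\le\sum_ja_{n,j}^2=1.$$

By Fatou's lemma, $\liminf_ng_n(u)<\infty$ for almost every $u$. Hence $\liminf_ng_n(1/\tilde s)<\infty$ for almost every $s$.

Suppose the test attains $\delta_n=o(\hat\delta_n^Q(s))$ at $s$. Then $x_n=o(q_n)$, and Theorem 3.1(b) gives

$$G_n(x_n)\ge(cq_n/x_n)^{2s}G_n(cq_n)\to\infty.$$

By (3.4) and $\log N_n\sim2\log n$, it follows that $g_n(1/\tilde s)\to\infty$. So $s$ belongs to the exceptional null set. □

Exceptional values do occur. With equal weights and $p_n=\lceil n^{2/\tilde s}\rceil$ one has $G_n(p_n)\asymp1$, so the minimax rate is attained at that $s$.

### *3.3. Verification of Assumption (B)*

**Lemma 3.2.** *For each $n$, let $X_{n,j}$ be finitely many independent variables. Suppose $\sup_{n,j}E|X_{n,j}|<\infty$ and*

$$\omega(h):=\sup_{n,j,x}P[\,|X_{n,j}-x|\le h\,]\to0\quad\text{as }h\to0.$$

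*Let $b_{n,j}\ge0$ satisfy $\sum_jb_{n,j}^2\ge1$. Then, for any real $y_n$ and any $\varepsilon_n\to0$,*

$$\pi_n:=P\Big[\,\Big|\sum_jb_{n,j}X_{n,j}-y_n\Big|\le\varepsilon_n\Big]\to0.$$

*Proof.* By passing to subsequences, assume that either $\max_jb_{n,j}\ge b>0$ for all $n$, or $\max_jb_{n,j}\to0$. In the first case, condition on all terms but one with the largest coefficient. This gives $\pi_n\le\omega(\varepsilon_n/b)\to0$.

In the second case, let $D$ be the difference of two independent copies of $X_{n,j}$. One has $P[|D|<h]\le\omega(h)$ and $P[|D|>1/h]\le2hE|X_{n,j}|$. So some fixed $h>0$ satisfies

$$P[\,h\le|D|\le1/h\,]\ge h\quad\text{for all }n,j. \tag{3.5}$$

Because $1-\cos y\ge y^2/3$ for $|y|\le1$,

$$|Ee^{iuX_{n,j}}|^2=E\cos(uD)\le1-h^3u^2/3\le e^{-h^3u^2/3}\qquad\text{for }|u|\le h.$$

The characteristic function $\varphi_n$ of the sum therefore satisfies $\limsup_n|\varphi_n(u)|\le e^{-h^3u^2/6}$ for every $u$. For standard normal $Z$ and fixed $\varepsilon>0$, one has $1\{|y|\le\varepsilon\}\le2e^{-y^2/(2\varepsilon^2)}=2Ee^{iyZ/\varepsilon}$. Hence

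$$\limsup_n\pi_n\le2\limsup_nE|\varphi_n(Z/\varepsilon)|\le2Ee^{-h^3Z^2/(6\varepsilon^2)}.$$

Let $\varepsilon\to0$. □

The lemma yields (B) in three settings.

*Independent errors.* Suppose the $\|\boldsymbol e_{n,j}\|^2$ are independent across $j$, with uniformly equicontinuous distribution functions. Take them as the $X_{n,j}$, with $b_{n,j}=a_{n,j}$. When $\max_ja_{n,j}\to0$, continuity may be replaced by the published tail condition, taken uniformly in $n$ and $j$. In that case $P[X_{n,j}\le2\nu]\ge1/2$ and $\inf_{n,j}P[X_{n,j}\ge2\nu+1]>0$, which again give (3.5).

*Correlated Gaussian errors.* Under the null, $Q_n/\sqrt{S_n}$ is the squared norm of the Gaussian vector $(a_{n,j}^{1/2}e_{n,jk})$. It is distributed as $\sum_ib_{n,i}Z_i^2$, where the $Z_i$ are independent standard normals and the $b_{n,i}$ are the eigenvalues of the covariance matrix. The sum $\sum_ib_{n,i}^2$ is at least the sum of the squared diagonal entries, which is $\nu$.

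*Estimated variances.* Suppose the Fourier coefficients are Gaussian and independent across $j$, and each variance is estimated by a residual mean square on $d_n\to\infty$ degrees of freedom. Corollary 3.1.1 applies with independent multipliers $R_{n,jk}=R_{n,j}\sim d_n/\chi^2_{d_n}$, and the left side of (2.2) vanishes. Take $X_{n,j}=R_{n,j}\|\boldsymbol e_{n,j}\|^2$. Conditioning on $R_{n,j}$ gives $P[|X_{n,j}-x|\le h]\le2E\sqrt{h/R_{n,j}}\le2\sqrt h$.

## 4. Comparisons with the published statement

The examples below take $\nu=M=1$ and satisfy every hypothesis of the published theorem. Errors are independent standard normals, except where stated otherwise.

### *4.1. Neither published condition is necessary*

Take $w_{n,j}=j^{-1/2}$ and $p_n=q_n=\lceil\log n\rceil$. Then $G_n(q_n)^2=F_n(p_n)\to\infty$. So (2.1) holds by Theorem 3.1(a), while (P1) fails.

Next take $k_n=\lceil n^{2/\tilde s}\rceil$ and $p_n=q_n=2k_n$. Let $w_{n,j}=1$ for $j\le k_n$ and $w_{n,j}=1/j$ otherwise. Then $S_n\asymp k_n$ and $G_n(q_n/2)\asymp1$, so (2.1) holds. However, $F_n(q_n)\asymp k_n^{-2}$, so (P2) fails.

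### *4.2. The converse needs a further assumption on the errors*

Take $p_n=n$, $w_{n,j}=1$ for $j\le n$, and $\delta_n=n^{-1/2}$. Then $F_n(cq_n)=O(1/n)$ for every $c>0$. Both (P2) and (C) fail, and with Gaussian errors so does (2.1).

Now let the error vector be $\rho\boldsymbol\xi$, where $\boldsymbol\xi$ is uniform on the unit sphere of $\mathbb R^n$ and $\rho^2-(n-1)$ is an independent standard exponential variable. The errors are symmetric, uncorrelated and unbounded. They have variance one and fourth moment $3(n^2+1)/\{n(n+2)\}\le3$. With $\lambda=n\sum_{j\le n}\theta_j^2$,

$$Q_n=\rho^2+2\sqrt n\sum_{j\le n}\theta_je_{n,j}+\lambda$$

has mean $n+\lambda$ and variance $1+4\lambda$. The left side of (2.2) is $1-\sum_jV[e_{n,j}^2]=O(n)$, so (A) holds.

The critical value is $n-1+\log(1/\alpha)$. On $\mathrm H_1(\delta_n/\delta_n^*)$ one has $\lambda\ge(\delta_n^*)^{-2}-n^{1-2s}\to\infty$. Chebyshev's inequality now gives (2.1), for every $s>1/2$.

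Thus, under the published hypotheses alone, no condition on the weights, dimensions and rate can be equivalent to (2.1). Since $n^{-1/2}=o(\hat\delta_n^Q(s))$, the adaptive lower bound also needs an assumption such as (B).

### *4.3. General perturbations can destroy the power*

The last clause of the published theorem permits multiplying the data by factors $1+o_p(1)$, provided the covariances of the squared entries within each $j$ are asymptotically preserved.

Take $Q_n^{OPT}$ with $p_n=n^6$ and $\delta_n=\hat\delta_n^Q(s)$, so that (P1) and (P2) hold. Multiply every $Y_{n,j}^2$ by $R=1+U/n$, where $U$ is uniform on $(0,1)$ and independent of the errors. On $\mathcal B_{s,1}$ one has $(EY_{n,j}^2)^2/V[Y_{n,j}^2]\le n$. So (3.3) gives $V[RY_{n,j}^2]/V[Y_{n,j}^2]\to1$ uniformly, and the proviso is met.

However, $\mu_n:=E_0Q_n\sim2n^3$ and $Q_n=\mu_n+O_p(n)$ uniformly on $\mathcal B_{s,1}$. Hence

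$$(RQ_n-\mu_n)/(2n^2)=U+o_p(1)$$

uniformly as well. The power of the perturbed size-$\alpha$ test tends to $\alpha$ on the whole ellipsoid. Corollary 3.1.1 is a valid replacement for this clause.

## 5. Concluding discussion

The sufficiency of (P1) and (P2), and the rate of $Q_n^{OPT}$, have been proved under no more than the published hypotheses. The converse and the perturbation clause cannot be proved as printed, because they are false. Under (B), the single condition (C) gives an exact characterization for arbitrary weights, and the published conclusions on boundary rates and adaptive optimality follow. Assumption (B) has not been verified here for errors that are both dependent and non-Gaussian, and Section 4.2 shows that it can fail for them.

The proof also explains the factor $\log n$. The normalized squared weights have total mass one, and adapting over an interval of $s$ requires covering a number of dyadic frequency bands of order $\log n$. A typical band can therefore receive mass of order at most $1/\log n$. The weights $j^{-1/2}$ give every band that share.

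## References

Autin, F., Clausel, M., Freyermuth, J.-M., and Marteau, C. (2018). Maxiset point of view for signal detection in inverse problems. arXiv:1803.05875.

Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Annals of Mathematical Statistics* **35** 1545–1552.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8** 577–606.

Ermakov, M. (2018). On consistency and inconsistency of nonparametric tests. arXiv:1807.09076.

Esseen, C.-G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* **5** 210–216.

Fan, J., Zhang, C., and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Annals of Statistics* **29** 153–193.

Ingster, Y. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Mathematical Methods of Statistics* **2** 85–114, 171–189, 249–268.

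Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics* **1** 277–330.

Marteau, C., and Sapatinas, T. (2016). Minimax signal detection under weak noise assumptions. arXiv:1611.09008.

Spitzner, D. J. (2008). A powerful test based on tapering for use in functional data analysis. *Electronic Journal of Statistics* **2** 939–962. arXiv:0801.2224.

Spitzner, D. J. (2008A). Testing in functional data analysis using quadratic forms. Technical Report 08-01, Department of Statistics, University of Virginia.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Annals of Statistics* **24** 2477–2498.
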